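# Optimal Feature Sizes for Preventing Symmetry Increase in Equivariant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of an Equivariant Neural Network (ENN) can have more symmetry than its input, and the orientation of the input is then lost. Lin et al. (2026) showed that symmetry-preserving, or *isovariant*, maps are dense once a suitable feature space is repeated more times than the dimension of the data. For clouds of $n$ points in $\mathbb R^3$, their theorem calls for $3n-3$ channels and roughly $6n^2$ features or more. We determine how many features are needed. (i) For every compact Lie group, we give a necessary and sufficient condition for isovariant maps to be dense. (ii) For point clouds, four channels per degree always suffice, and two suffice for large $n$; both numbers are optimal. The least feature dimension that gives density is $\frac67n^2+O(n)$. (iii) If approximation is waived near a null set of highly symmetric clouds, while isovariance is still required there, then $28n+O(1)$ features suffice. No continuous isovariant encoder has fewer than $3n-2$.

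## 1 Introduction

An equivariant encoder passes every symmetry of its input on to its output, and it may add others. When it does, distinct orientations of one object receive the same feature. This **symmetry increase** was observed by Joshi et al. (2023) and linked to low-degree features by Cen et al. (2024).

Lin et al. (2026) developed a general theory of the phenomenon. Their main theorem says that an expressive ENN can approximate any smooth equivariant target without symmetry increase, provided that the number of channels exceeds the dimension of the data. They also show that this is tight for antipodal actions on spheres. That example does not settle how large the feature space must be for a given problem, such as their motivating problem of encoding point clouds.

Other work does not settle it either. Sufficient dimension conditions for equivariant general position and embedding are given by Illman (1980), Komiya (1983) and Gutman et al. (2023). Encoders with $O(n)$ outputs are known in two settings. Separating invariants determine a cloud up to congruence, but discard its orientation (Dym & Gortler, 2022; Maennel et al., 2024; Dym et al., 2026). Injective multiset functions retain the orientation, but are not rotation equivariant (Amir et al., 2023). We know of no earlier equivariant encoder of subquadratic size that preserves the symmetry of every cloud.

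Our contributions are the following.

- In Section 3, we replace the multiplicity hypothesis of Lin et al. by an exact criterion, valid for all compact Lie groups and for a larger class of data supports.
- In Section 4, we solve the resulting design problem for point clouds. The number of channels falls from $3n-3$ to an optimal constant. The leading coefficient of the feature dimension falls from at least $6$ to the optimal value $6/7$.
- In Section 5, we construct isovariant encoders of linear size and prove a linear lower bound. By Section 4, no density theorem can reach this size.

Proofs are in the appendices.

## 2 Preliminaries

**Group actions.** Throughout, $G$ is a compact Lie group and $X,Y$ are finite-dimensional orthogonal representations. We write $G_x$ for the isotropy subgroup of $x$, $Y^H$ for the fixed-point space of $H$, and $N_G(H)$ for the normalizer. For an invariant set $M$, put $M_H=\{x\in M:G_x=H\}$, and let $\mathcal O_G(M)$ be the finite set of orbit types in $M$.

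**Isovariance.** Put $p_Y(H)=H\cdot\ker\rho_Y$, where $\rho_Y$ is the action on $Y$. Every equivariant $f:X\to Y$ satisfies $G_{f(x)}\supseteq p_Y(G_x)$. We call $f$ **isovariant on $M$** if equality holds for all $x\in M$. Lin et al. call this isovariance relative to $Y$.

**Data and models.** A **data support** is a finite union of compact invariant subsets of $X$, each of which is a smooth submanifold or a semialgebraic set. The space $C_G^\infty(X,Y)$ of smooth equivariant maps carries the weak $C^\infty$ topology. A property is **generic** if it holds on an open dense set. A family $\mathcal F\subseteq C_G^\infty(X,Y)$ is **expressive** if it is dense.

We improve the following statement, which is the full-isovariance part of the main theorem of Lin et al.

**Theorem 2.1** (Lin et al., 2026, Thm. 5.2). *Let $M$ be a finite union of compact smooth $G$-submanifolds, and let $\mathcal F$ be expressive. Suppose that $Y\supseteq\tilde Y^{\oplus r}$ with $r>\dim M$, and that $(p_Y(H))\in\mathcal O_G(\tilde Y)$ for all $(H)\in\mathcal O_G(M)$. Then every $f\in C_G^\infty(X,Y)$ can be approximated on $M$, with any finite number of derivatives, by members of $\mathcal F$ that are isovariant on $M$.*

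**Example 2.2 (Point clouds).** Let $n\ge3$, $G=O(3)\times S_n$ and $X=\{x\in(\mathbb R^3)^n:\sum_i x_i=0\}$. A **feature space** is a faithful representation of $O(3)$, with trivial $S_n$-action. The **point group** $P_x\subseteq O(3)$ is the stabilizer of the multiset $\{x_1,\dots,x_n\}$. Isovariance now means that $O(3)_{f(x)}=P_x$. Tensor field networks (TFNs) with a smooth non-polynomial activation are expressive (Lin et al., 2026, Thm. 5.1).

Let $V_{l^\pm}$ be the irreducible representation of degree $l$ on which $-I$ acts by $\pm1$. Put $R_l=V_{l^+}\oplus V_{l^-}$. Let $W_L$ contain one copy of each degree $1\le l\le L$, with parity $(-1)^l$.

We use Schoenflies notation, with $SO(2)\subset C_{\infty v}\subset D_{\infty h}$ taken about the $e_3$-axis. Under $SO(2)$, degree $l$ splits into a line of weight $0$ and one plane of each weight $1,\dots,l$. If all degrees in $Y$ are below $n$, then $Y^{C_n}=Y^{SO(2)}$. Isovariance at the regular $n$-gon therefore requires a degree of at least $n$.

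The unit sphere of $X$ has dimension $3n-4$. On this support, Theorem 2.1 needs $r\ge3n-3$ and $\dim Y\ge(3n-3)(2n+1)$.

## 3 The Threshold for Generic Isovariance

For each orbit type, we compare the dimension of the space of input orbits with the codimension of the degenerate outputs:
$$
d_M(H)=\dim M_H-\dim N_G(H)/H,\qquad c_Y(H)=\dim Y^H-\dim\Sigma_H .
$$
Here $\Sigma_H=\{y\in Y^H:G_y\ne p_Y(H)\}$, and $c_Y(H)=\infty$ if this set is empty.

**Theorem 3.1 (Exact threshold).** *For a data support $M$, the following are equivalent.*

*(a) $c_Y(H)>d_M(H)$ for every $(H)\in\mathcal O_G(M)$.*

*(b) A generic $f\in C_G^\infty(X,Y)$ is isovariant on $M$.*

*(c) Every $f\in C_G^\infty(X,Y)$ is a uniform limit on $M$ of continuous equivariant maps that are isovariant on $M$.*

The conclusion of Theorem 2.1 follows from (b) and implies (c). It therefore holds exactly when (a) does. For manifolds, the sufficiency of (a) can also be extracted from the dimension formula of Lin et al. (2026, App. D.4). We give a short direct proof, extend it to semialgebraic data, and prove the converse.

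The codimension can be estimated from fixed-point dimensions. For $H\subseteq H'$, define the **gap** $\gamma_Y(H,H')=\dim Y^H-\dim Y^{H'}$.

**Lemma 3.2.** *Let $\gamma$ be the minimum of $\gamma_Y(H,H')$ over closed subgroups $H'\supsetneq p_Y(H)$. Then*
$$\gamma-\dim N_G(H)/H\le c_Y(H)\le\gamma .$$
*In particular, the inequality in (a) holds at $H$ whenever $\gamma>\dim M_H$.*

**Corollary 3.3.** *Theorem 2.1 holds for every data support, with $r>\dim M$ weakened to $r>\max_H d_M(H)=\dim(M/G)$.*

## 4 Optimal Feature Spaces for Point Clouds

From now on we work in Example 2.2. A feature space is **$n$-admissible** if the conditions of Theorem 3.1 hold for every data support in $X$. It is enough to check the unit ball.

### 4.1 The Number of Channels

A common design uses all degrees up to a cutoff, with equally many channels in each. The cutoff must be at least $n$. At this smallest cutoff, the number of channels need not grow with $n$.

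**Theorem 4.1.** *The space $W_n^{\oplus4}$ is $n$-admissible for every $n\ge3$, and $W_n^{\oplus2}$ is $n$-admissible for all sufficiently large $n$. Both statements are sharp: $W_4^{\oplus3}$ is not $4$-admissible, and $W_n$ is never $n$-admissible.*

### 4.2 The Total Dimension

We now allow arbitrary degrees, parities and multiplicities.

**Theorem 4.2.** *The least dimension of an $n$-admissible feature space is*
$$\tfrac67\,n^2+O(n).$$
*For $n\ge8$, condition (c) on the unit sphere alone forces $\dim Y\ge\frac67n^2$.*

The lower bound comes from a regular $k$-gon with $n-k$ further points on its axis. The axial points give about $n-k$ free parameters. Only features whose weight is an odd multiple of $k$ can prevent an increase from $C_{kv}$ to $C_{2k,v}$. These constraints, taken over all $k$, form a linear program that we solve asymptotically.

## 5 Isovariant Encoders of Linear Size

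### 5.1 Construction and Lower Bound

The obstruction in Theorem 4.2 arises because a general target lets its nonzero-weight components depend on the axial points. An encoder need not have this dependence. We remove it near the set
$$Z=\{x\in X:P_x\text{ contains a rotation of order at least }6\},$$
which is closed and has measure zero. Our feature space is
$$Y_n=W_2^{\oplus n}\oplus R_{n+120}^{\oplus5},\qquad \dim Y_n=28n+2410 .$$

**Theorem 5.1.** *Let $\mathcal F\subseteq C_G^\infty(X,Y_n)$ be expressive. Let $M\subset X\setminus\{0\}$ and $M'\subset X\setminus Z$ be compact. For every $f\in C_G^\infty(X,Y_n)$, every integer $m\ge0$ and every $\epsilon>0$, there is $g\in\mathcal F$ such that*
$$
O(3)_{g(x)}=P_x\ \text{ for all }x\in M,\qquad \max_{k\le m}\max_{x\in M'}\|D^kf(x)-D^kg(x)\|<\epsilon .
$$

Lin et al. also prove an almost-isovariance result, which keeps approximation everywhere and allows symmetry increase on a negligible set. Theorem 5.1 makes the opposite trade. By Theorem 4.2, some trade is unavoidable at linear size.

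**Theorem 5.2.** *There is a polynomial equivariant map $X\to Y_n$ that is isovariant on all of $X$. Conversely, if a continuous equivariant map into a feature space $Y$ is isovariant on the unit sphere, then $\dim Y\ge3n-2$.*

Such a polynomial is computed exactly by a TFN with polynomial radial functions (Lin et al., 2026, App. D.2). Adding scalar outputs makes the encoding lossless.

**Corollary 5.3.** *There is a polynomial equivariant map from $X$ to an $O(3)$-representation of dimension $34n+O(1)$ whose fibers are exactly the $S_n$-orbits.*

### 5.2 Consequences for Feature Design

If every target must be approximated on every cloud without symmetry increase, quadratic size is necessary, and four channels in each degree up to $n$ are enough. If the aim is to retain orientation, many channels are needed only in degrees $1$ and $2$. Above these, a single degree with five channels of each parity suffices.

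## 6 Conclusion

We have characterized when isovariant maps are dense. For $n$-point clouds, density costs $\frac67n^2+O(n)$ features, whereas existence costs $\Theta(n)$. We do not determine the best constant in the linear bound, nor the first $n$ from which two channels suffice. All our bounds concern output features; they do not bound the hidden layers.

## A Background

We use the dimension theory of semialgebraic sets (Bochnak et al., 1998), the classification of closed subgroups of $O(3)$, and the following facts.

**(F1)** Every closed subgroup is an isotropy subgroup in some representation. A representation has finitely many orbit types, and $X_H$ is semialgebraic and open in $X^H$. For closed $H,H'$, the set $(G/H')^H$ has finitely many $N_G(H)$-orbits. For these facts, the slice theorem and the Tietze–Gleason extension theorem, see Bredon (1972) and Field (2007).

**(F2)** The invariant polynomials on $X$ have finitely many generators. These form a map $\sigma$ whose fibers are the orbits. The equivariant polynomial maps $X\to Y$ form a finitely generated module over the invariants. Any generators $F_1,\dots,F_J$ also generate $C_G^\infty(X,Y)$ over the smooth invariants (Poénaru, 1976).

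Write $F_a=\sum_j a_jF_j$ for a smooth invariant map $a:X\to\mathbb R^J$. Then $a\mapsto F_a$ is a continuous linear surjection of Fréchet spaces, so it is **open**. Each $y\in Y^{G_x}$ is the value at $x$ of a smooth equivariant map: extend $ux\mapsto uy$ from the orbit and average. Hence $t\mapsto F_t(x)$ maps $\mathbb R^J$ **onto** $Y^{G_x}$. Averaging also shows that invariant and equivariant polynomials are dense in the corresponding smooth spaces.

**(F3)** The $S_n$-invariant polynomials on $(\mathbb R^3)^n$ are generated by the sums $\sum_i q(x_i)$ with $\deg q\le n$ (Weyl, 1939).

**(F4)** Let $\Gamma$ be a finite cyclic group. If a continuous equivariant map $V\to V'$ of $\Gamma$-representations preserves all isotropy subgroups, then $\dim V-\dim V^\Gamma\le\dim V'-\dim V'^{\,\Gamma}$ (Wasserman, 1991).

## B Proofs of The Threshold for Generic Isovariance (Section 3)

### B.1 An Avoidance Lemma

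Perturbing the coefficients $a_j$ is the method of equivariant general position due to Bierstone (1977) and Field (see Field, 2007). Avoiding a set requires only a dimension count.

**Lemma B.1.** *Let $M\subseteq X$ be invariant and $(H)\in\mathcal O_G(M)$. Let $\Sigma\subseteq Y^H$ be semialgebraic and $N_G(H)$-invariant, of codimension greater than $d_M(H)$.*

*(i) If $M$ is semialgebraic, then $F_t(M_H)\cap\Sigma=\varnothing$ for all $t$ in an open dense subset of $\mathbb R^J$.*

*(ii) If $M$ is a data support, then $f(M_H)\cap\Sigma=\varnothing$ for generic $f$.*

*Proof.* First let $M$ be semialgebraic, and put
$$B=\{(\sigma(x),t):x\in M_H,\ F_t(x)\in\Sigma\}.$$
The fibers of $\sigma|_{M_H}$ are free $N_G(H)/H$-orbits, so $\dim\sigma(M_H)=d_M(H)$. The condition $F_t(x)\in\Sigma$ depends only on $t$ and $\sigma(x)$. By (F2), the fiber of $B$ over $\sigma(x)$ has dimension $J-\operatorname{codim}\Sigma$. Thus $\dim\overline B=\dim B<J$. Projecting to $\mathbb R^J$ proves (i).

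Suppose that $M$ is also compact. Let $\mathcal A$ be the set of smooth invariant maps $a$ with $(\sigma(x),a(x))\notin\overline B$ for all $x\in M$. It is open by compactness. For a polynomial map $b$, we have $b\circ\sigma+\tau\in\mathcal A$ unless
$$\tau\in\{t-b(v):(v,t)\in\overline B\}.$$
This set has dimension less than $J$, so $\mathcal A$ is dense. By (F2), $\{F_a:a\in\mathcal A\}$ is open and dense. Its members satisfy (ii).

Now consider a compact smooth $G$-submanifold. By the slice theorem, it is a finite union of closed tubes $T=G\times_{G_x}\mathbb D$. Here $\mathbb D\subset X$ is a small disc tangent to the submanifold and normal to the orbit of $x$. The same tube also embeds in $X$ as the semialgebraic set $G(x+\mathbb D)$.

For either embedding, restriction $C_G^\infty(X,Y)\to C_G^\infty(T,Y)$ is a continuous linear surjection, by extension and averaging. It is therefore open. Under a continuous open surjection, a set contains an open dense set if and only if its preimage does. So (ii) passes from the semialgebraic tube to the original one. A finite intersection completes the proof. ∎

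### B.2 Proof of Theorem 3.1

Lemma B.1(ii), applied to the sets $\Sigma_H$, shows that (a) implies (b). Clearly (b) implies (c).

Suppose that $c=c_Y(H)\le d_M(H)$ for some $H$. Then $M_H$ contains a closed topological $c$-disc $\Delta$ that meets each orbit at most once. To find it, take a semialgebraic section of $\sigma$ on a piece of $M_H$ of largest dimension, and restrict it to a top-dimensional cell where it is continuous. For a manifold piece, use the tubes above.

At a smooth point of $\Sigma_H$ of top dimension, choose a chart $\mathbb R^c\times\mathbb R^e$ of $Y^H$ with $\{0\}\times\mathbb R^e\subseteq\Sigma_H$. Let $\phi$ map $\Delta$ homeomorphically onto the unit disc of $\mathbb R^c\times\{0\}$. Since $G\Delta\cong G/H\times\Delta$, the rule $ux\mapsto u\phi(x)$ defines a continuous equivariant map. Extend it to $X$ by the Tietze–Gleason theorem, and approximate it closely on $M$ by an equivariant polynomial $f$.

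Let $g$ be continuous, equivariant and uniformly close to $f$ on $M$. Then $g$ maps $\Delta$ into $Y^H$, and hence into the chart. Its $\mathbb R^c$-component is close to $\phi$, so it has a zero by Brouwer's theorem. Thus $g(\Delta)$ meets $\Sigma_H$, and (c) fails. ∎

### B.3 Proofs of Lemma 3.2 and Corollary 3.3

For $H'\supsetneq p_Y(H)$ we have $Y^{H'}\subseteq\Sigma_H$. This gives $c_Y(H)\le\gamma$. By (F1), the isotropy subgroups of $Y$ that contain $H$ form finitely many $N_G(H)$-conjugacy classes. So $\Sigma_H$ is a finite union of sets $N_G(H)\cdot Y^{H'}$ with $H'\supsetneq p_Y(H)$. Each has dimension at most $\dim Y^{H'}+\dim N_G(H)/H$. This proves the lemma.

For the corollary, put $H'=p_Y(H)$ and apply (F2) to maps $\tilde Y\to\tilde Y$. At $y\in\tilde Y^H=\tilde Y^{H'}$, the generators span $\tilde Y^{G_y}$. Since $H'$ is an isotropy subgroup in $\tilde Y$, this span equals $\tilde Y^{H'}$ exactly when $G_y=H'$. The points with $G_y\ne H'$ therefore form a proper algebraic subset of $\tilde Y^H$. All $r$ components of a point of $\Sigma_H$ lie in this subset, so $c_Y(H)\ge r$. Now apply Theorem 3.1. ∎

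## C Proofs of Optimal Feature Spaces for Point Clouds (Section 4)

### C.1 Counting Parameters

The cloud $0$ imposes no condition, so let $x\ne0$ and $P=P_x$. Split the multiset $x$ into $P$-orbits $Pv_i$, with repetitions if necessary. Put
$$
s_i=|Pv_i|,\quad \nu_i=\dim(\mathbb R^3)^{P_{v_i}},\quad \pi=\dim(\mathbb R^3)^P,\quad \mu=\sum_i\nu_i-\pi .
$$
The splitting defines a homomorphism $P\to S_n$ whose graph $\tilde P$ lies in $G_x$, and $\dim X^{\tilde P}=\mu$. Hence $\dim X^{G_x}\le\mu<3n$. If the points are distinct, then $G_x=\tilde P$. By Lemma 3.2, condition (a) holds at $G_x$, for every data support, provided that
$$
\gamma_Y(P,Q)>\mu\quad\text{for all closed }Q\text{ with }P\subsetneq Q\subseteq O(3).\tag{1}
$$

Call a closed subgroup **high** if it contains a rotation of order at least $6$, and **low** otherwise. There are finitely many low groups up to conjugacy. Each has at most $60$ rotations and at most $120$ elements.

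If $P$ is high, we rotate $x$ so that $P\subseteq D_{\infty h}$ and $P\cap SO(2)=C_k$, with $6\le k\le\infty$. Then $\pi\in\{0,1\}$, and every closed $Q\supseteq P$ either lies in $D_{\infty h}$ or contains $SO(3)$.

**Lemma C.1.** *If $P$ is low, then $\mu\le10n/|P|$. If $P$ is high, then $\mu\le n-1$. If $P$ is high and finite, then $k\le n$, and*
$$\mu\le n-k+2\ \text{ when }\pi=1,\qquad \mu\le(n-k)/2+3\ \text{ when }\pi=0 .$$

*Proof.* Let $P$ be low. For $\nu_i=3,2,1$, the group $P_{v_i}$ has order at most $1,2,10$, respectively. Thus $\nu_i\le10/|P_{v_i}|=10s_i/|P|$, and we sum over $i$.

Let $P$ be high. An orbit on the axis has $(s_i,\nu_i)=(1,\pi)$ or $(2,1)$. An orbit off the axis has $s_i\ge k\ge6$ and $\nu_i\le3$. So $\nu_i\le s_i$ always, and $\nu_i\le s_i/2$ if $\pi=0$. This gives $\mu\le n-1$. If $k$ is finite, some orbit lies off the axis. Bounding its contribution by $3$ gives the remaining claims. ∎

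### C.2 Proof of Theorem 4.1

**The multipole algebra.** Following the Maxwell–Sylvester description of harmonics (Sylvester, 1876), we work in
$$A=\mathbb R[\xi_1,\xi_2,\xi_3]/(\xi\cdot\xi)=\bigoplus_{l\ge0}A_l .$$
This is an integral domain, and $W_L\cong A_1\oplus\dots\oplus A_L$. For $v\in\mathbb R^3$, put $\ell_v=v\cdot\xi$. The coefficients of $\prod_{i=1}^m(T-\ell_{x_i})$ define an equivariant polynomial map $\Phi_m:(\mathbb R^3)^m\to W_m$. Since $A$ is a domain, $\Phi_m$ determines the multiset of the $x_i$. In particular, it has finite fibers.

For a finite group $P$, we have
$$\dim A^P_{m|P|}\ge m+1.\tag{2}$$
To see this, fix $\zeta\in\mathbb C^3\setminus\{0\}$ with $\zeta\cdot\zeta=0$, and put $b_v=\prod_{u\in P}\ell_{uv}$. Choose a real $v\ne0$ with $v\cdot\zeta=0$, and a generic real $v'$. Then $b_v\ne0$, $b_v(\zeta)=0$ and $b_{v'}(\zeta)\ne0$. The products $b_v^ib_{v'}^{m-i}$ are linearly independent: in any relation, cancel the lowest power of $b_v$ and evaluate at $\zeta$.

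**A gap inequality.** Fix $P=P_x\subsetneq Q$ and write $\delta_m=\gamma_{W_m}(P,Q)$. Some orbit of $x$, say $Pv_1$, is not $Q$-invariant. Put
$$s=s_1,\qquad \nu=\nu_1,\qquad w=\delta_n-\delta_{n-s}\ge0 .$$
Then $\Phi_s(Pv_1)$ lies in $W_s^P\setminus W_s^Q$. So the least $j$ with $A_j^P\ne A_j^Q$ satisfies $j\le s$, and $\delta_n\ge1$. Choose $a\in A_j^P\setminus A_j^Q$.

If $0\ne b\in A^Q$, then $ab\in A^P\setminus A^Q$, because $A$ is a domain. Multiplication by $a$ therefore embeds $\mathbb R\oplus W_{n-s}^Q$ in $W_n^P/W_n^Q$. Hence $\delta_n\ge1+\dim W_{n-s}^P-\delta_{n-s}$.

Now vary the remaining orbits, letting $v_i$ range over $(\mathbb R^3)^{P_{v_i}}$ for $i\ge2$. The map $\Phi_{n-s}$ sends this family into $W_{n-s}^P$ with finite fibers. So $\dim W_{n-s}^P\ge\sum_{i\ge2}\nu_i$, and we obtain
$$
2\delta_n\ \ge\ 1+\dim W_{n-s}^P+w\ \ge\ \mu+1+w-(\nu-\pi).\tag{3}
$$

**Four channels.** By (3), $4\delta_n>\mu$ unless $\nu=3$, $\delta_n=1$ and $w=0$. In that case $s=|P|$, so (2) gives $\dim A_s^P\ge2$. As $\delta_n=1$, there is a nonzero $b\in A_s^Q$. One of $a,ab,ab^2,\dots$ has degree in $(n-s,n]$, which contradicts $w=0$. Thus (1) holds for $W_n^{\oplus4}$.

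**Two channels.** We show that $2\delta_n>\mu$ for large $n$. If $P$ is low, then $s\le|P|\le120$. By (2) and (3), $\delta_n$ grows quadratically in $n$, uniformly in $P$ and $Q$, while $\mu<3n$. If $Q\supseteq SO(3)$, then applying $\Phi_n$ to all the orbits gives $\delta_n=\dim W_n^P\ge\mu$, so $2\delta_n>\mu$.

It remains to treat high $P$ with $Q\subseteq D_{\infty h}$. By (3), it suffices to prove $w\ge\nu-\pi$. If $s=1$, then $\nu=\pi$, so assume $s\ge2$. Since $\xi_3^2\in A^Q$, each degree $j,j+2,j+4,\dots$ contributes to the gap. Hence $w\ge1$, and we may assume $\nu-\pi\ge2$. Then $v_1$ is off the axis, $k$ is finite, and $s\ge k\ge6$.

Suppose that $n\le k+4$. Then $n<2k$, so the points off the axis form a single regular $k$-gon, and $P$ contains its vertical mirrors. If $\pi=1$, then $\nu=2$. If $\pi=0$, then $|P_{v_1}|=4$ and $\nu=1$. Both cases contradict $\nu-\pi\ge2$. Therefore $n\ge k+5$.

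We claim that $j\le k+1$. Write $(\xi_1+i\xi_2)^k=\eta_1+i\eta_2$. The group $D_{\infty h}/C_k$ acts faithfully on the span of $\eta_1,\eta_2,\xi_3$, as $O(2)\times O(1)$. Its subgroup $P/C_k$ meets the rotation circle trivially, so it embeds in $\{\pm1\}^2$. After a rotation of coordinates it is therefore diagonal, and it does not contain $\operatorname{diag}(-1,-1,1)$.

Consider the characters of the diagonal group that are trivial on $P/C_k$. Those that are nontrivial on $\operatorname{diag}(-1,-1,1)$ form the complement of a subgroup of index two, so they generate all of them. They are represented by the $P$-invariant elements among $\eta_1,\eta_2,\eta_1\xi_3,\eta_2\xi_3$. An element of $D_{\infty h}$ fixing these elements acts diagonally, and hence lies in $P$. So $Q$ moves one of them, which proves the claim.

Thus $j+4\le n$. Since $s\ge6$, at least three of the degrees $j,j+2,\dots$ lie in $(n-s,n]$. Hence $w\ge3\ge\nu-\pi$.

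**Sharpness.** Let $M$ be the unit ball. A generic collinear cloud has $P=C_{\infty v}$ and $d_M(G_x)=n-1$. However, $\gamma_{W_n}(C_{\infty v},D_{\infty h})=\lceil n/2\rceil\le n-1$. By Lemma 3.2, (a) fails for $W_n$.

For $n=4$, the $D_2$-orbit of $(1,2,3)$ has point group $D_2$ and $d_M(G_x)=3$. The quotient $W_4^{D_2}/W_4^{D_{2h}}$ is spanned by $\xi_1\xi_2\xi_3$. Three channels therefore give a gap of only $3$, and (a) fails again. ∎

### C.3 Proof of Theorem 4.2

**Lower bound.** Let $n\ge8$, let $M$ be the unit sphere, and suppose that (a) holds. Let $l_1,l_2,\dots$ be the degrees of the irreducible summands of $Y$, with multiplicity. Write $o(t)$ for the number of odd positive integers not exceeding $t$.

For $3\le k\le n-1$, take a regular $k$-gon and $n-k$ distinct points on its axis, one of them far away. Center and normalize this cloud. It has $P=C_{kv}$ and $\mu=n-k+1$, and $N_G(G_x)$ is finite. Hence $d_M(G_x)=n-k$.

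A plane of weight $m$ contains a $C_{kv}$-fixed line exactly when $k\mid m$. So $\gamma_Y(C_{kv},C_{2k,v})=\sum_i o(l_i/k)$. By Lemma 3.2, this sum is at least $n-k+1$. Taking $k=\lceil\kappa\rceil$ gives
$$
\sum_i o(l_i/\kappa)\ge n-\kappa\qquad\text{for all real }\kappa\in[2n/7,\,6n/7].\tag{4}
$$

Let $\rho$ equal $3$ on $[2n/7,3n/7]$, $1$ on $(3n/7,6n/7]$, and $0$ elsewhere. We claim that, for every $l\ge0$,
$$\int o(l/\kappa)\rho(\kappa)\,d\kappa\le l.\tag{5}$$
The primitive of $\rho$ is $\frac n7\varphi(7\kappa/n)$, where
$$\varphi(t)=6\big[(t/2-1)_+-(t/3-1)_+-(t/6-1)_+\big].$$
Put $t=7l/n$, and use the identity $(t/m-1)_+=t\int_0^t\mathbf 1[u\ge m]\,u^{-2}\,du$. The left side of (5) becomes
$$
\frac n7\sum_{j\text{ odd}}\varphi(t/j)=6l\int_0^t\frac{o(u/2)-o(u/3)-o(u/6)}{u^2}\,du .
$$
As in Chebyshev's estimates for primes, the numerator is periodic. Its period is $12$. On $[0,12)$ it equals $1$ on $[2,3)$, $-1$ on $[9,10)$, and $0$ elsewhere. The contributions of these unit intervals alternate in sign and decrease in size. The integral is therefore at most $\frac12-\frac13=\frac16$, which proves (5).

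Integrating (4) against $\rho$ yields
$$\dim Y\ge2\sum_i l_i\ge2\int(n-\kappa)\rho(\kappa)\,d\kappa=\tfrac67n^2 .$$

**Upper bound.** Define the continuous nonincreasing function
$$
\beta(m)=\begin{cases}
4n/7,&0\le m\le3n/7,\\
n-m,&3n/7\le m\le6n/7,\\
3n/7-m/3,&6n/7\le m\le9n/7,\\
0,&m\ge9n/7 .
\end{cases}
$$
Its integral is $3n^2/7$. For $k\ge3n/7$ we have $\beta(k)\ge n-k$. Also $\beta(m)\ge3n/7-m/3$ for all $m\ge0$. Together these give $\beta(k)+\beta(3k)\ge n-k$ for every $k\ge0$.

Put $b(m)=\lceil\beta(m)/2\rceil+4$ for integers $1\le m\le2n$, and $b(m)=0$ for $m>2n$. The low and the infinite closed subgroups of $O(3)$ form finitely many conjugacy classes. By (F1), they are all isotropy subgroups in one representation $U$, independent of $n$. Set
$$Y=U^{\oplus3n}\oplus Y',\qquad Y'=\bigoplus_{l\ge1}R_l^{\oplus(b(l)-b(l+1))}.$$
Summation by parts gives $\dim Y'=4\sum_m b(m)+2b(1)$. Hence $\dim Y=\frac67n^2+O(n)$.

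We verify (1). If $U^P\ne U^Q$, the gap is at least $3n>\mu$. This covers every low or infinite $P$. For finite high $P$, it also covers every $Q\not\subseteq P\cdot SO(2)$, because $P\cdot SO(2)$ is an isotropy subgroup in $U$.

In the remaining case, $Q=P\cdot(Q\cap SO(2))$, so $Q\supseteq C_{pk}$ for some prime $p$. Then $Q$ fixes no nonzero vector of weight $k$. The same holds for at least one of the weights $2k$ and $3k$.

For $1\le m\le l$, the weight-$m$ part of $R_l$ is a four-dimensional representation of $D_{\infty h}=C_{\infty v}\times\{\pm I\}$. Its character vanishes outside $SO(2)$. If $k\mid m$, its $P$-fixed subspace therefore has dimension $4k/|P|$. The space $Y'$ contains $b(m)$ such parts, and $b(2k)\ge b(3k)$. Thus
$$
\gamma_Y(P,Q)\ge\frac{4k}{|P|}\big(b(k)+b(3k)\big)\ge\frac{4k}{|P|}\Big(\frac{n-k}2+4\Big).
$$
Here $|P|\le4k$, and $|P|\le2k$ when $\pi=1$. By Lemma C.1, the gap exceeds $\mu$. ∎

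## D Proofs of Isovariant Encoders of Linear Size (Section 5)

Write $K=C_{\infty v}\cong O(2)$. Let $Z_0$ be the set of clouds invariant under $C_k$, about the $e_3$-axis, for some $6\le k\le\max(n,6)$. It is a finite union of linear subspaces, so $Z=O(3)Z_0$ is closed. A cloud in $Z$ is collinear or has two points of equal norm, so $Z$ has measure zero.

### D.1 An Encoder That Ignores the Axis

Let $E_m$ be the plane of weight $m$, regarded as a representation of $K$. Put $E=\bigoplus_{m=1}^nE_m^{\oplus5}$.

**Lemma D.1.** *For every compact $M\subset X$, there is a nonempty open set $\mathcal N\subseteq C^\infty_{K\times S_n}(X,E)$ such that $K_{\psi(x)}=K\cap P_x$ for all $\psi\in\mathcal N$ and $x\in M$.*

*Proof.* Write $x_i=(z_i,h_i)\in\mathbb C\times\mathbb R$. Consider the moments $\sum_i z_i^a\bar z_i^bh_i^c$ with $a+b+c\le n$. Let $\mathbf p(x)$ collect those with $a=b$, and let $\mathbf q(x)$ collect those with $a>b$. Then $\mathbf p$ is $K$-invariant, and $\mathbf q$ is an equivariant map into a $K$-representation $X'$. By (F3), the pair $(\mathbf p,\mathbf q)$ determines the multiset $x$. Hence
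$$K_{\mathbf q(x)}=K\cap P_x .$$

Let $S=\mathbf q(X)$, which is invariant and semialgebraic. Points on the axis contribute nothing to $\mathbf q$, and this makes the strata of $S$ small. An isotropy subgroup $\Gamma\ne K$ of $S$ is conjugate to $C_k$ or $C_{kv}$, with $1\le k\le n$. Put $\kappa=\lfloor n/k\rfloor\ge1$.

- If $\Gamma=C_k$, there are at most $\kappa$ orbits off the axis, each with three parameters. So $\dim S_\Gamma\le3\kappa$, while $\dim E^\Gamma=10\kappa$.
- If $\Gamma=C_{kv}$, an orbit off the axis has $k$ points and two parameters, or $2k$ points and three parameters. So $\dim S_\Gamma\le2\kappa$, while $\dim E^\Gamma=5\kappa$.

A strictly larger closed subgroup of $K$ either adds a reflection to $C_k$ or contains $C_{pk}$ for some $p\ge2$. Either change at least halves the fixed-point dimension. All gaps therefore exceed $\dim S_\Gamma$.

Let $F_1,\dots,F_J$ generate the $K$-equivariant polynomial maps $X'\to E$. By Lemmas 3.2 and B.1(i), there is a nonempty open set $T\subseteq\mathbb R^J$ such that $F_t$ is isovariant on $S$ for every $t\in T$.

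The maps $F_j\circ\mathbf q$ generate the module of $(K\times S_n)$-equivariant polynomial maps $X\to E$. Indeed, by (F3), any such map has the form $\Theta(\mathbf p,\mathbf q)$ with $\Theta$ polynomial. Averaging over $K$ makes $\Theta$ equivariant. Its coefficients as a polynomial in $\mathbf p$ are then equivariant polynomials in $\mathbf q$.

By (F2), the set
$$\mathcal N=\Big\{\sum_j a_j\cdot(F_j\circ\mathbf q)\ :\ a\text{ is smooth and }(K\times S_n)\text{-invariant},\ a(M)\subseteq T\Big\}$$
is open and nonempty. For $\psi\in\mathcal N$ and $x\in M$, we have $\psi(x)=F_{a(x)}(\mathbf q(x))$ with $a(x)\in T$. Thus $K_{\psi(x)}=K_{\mathbf q(x)}=K\cap P_x$. ∎

### D.2 Generic Maps into $Y_n$

**Lemma D.2.** *Let $M\subset X\setminus\{0\}$ be a data support. A generic $g\in C_G^\infty(X,Y_n)$ has the following properties.*

*(i) It is isovariant on $M\setminus Z$.*

*(ii) For $x\in M\cap Z_0$, the degree-two part of $g(x)$ is nonzero, and $O(3)_{g(x)}\subseteq P_xK$.*

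*Proof.* (i) Put $L=n+120$. For $\Gamma=C_k,D_k,T,O,I$, the fixed-point dimensions in degree $L$ are
$$\dim V_L^\Gamma=\lfloor L/a\rfloor+\lfloor L/b\rfloor+\lfloor L/c\rfloor-L+1,$$
where $(a,b,c)=(1,k,k),(2,2,k),(2,3,3),(2,3,4),(2,3,5)$, respectively (see Lin et al., 2026, App. E.2). Since $\frac1a+\frac1b+\frac1c=1+2/|\Gamma|$, we get
$$2L/|\Gamma|-1<\dim V_L^\Gamma\le2L/|\Gamma|+1 .$$
The upper bound also holds for infinite closed $\Gamma$, with $1/\infty=0$.

For closed $Q\subseteq O(3)$, put $Q^+=Q\cap SO(3)$ and $i_Q=2/[Q:Q^+]$. An improper element of $Q$ acts on $V_{L^+}^{Q^+}$ and $V_{L^-}^{Q^+}$ by opposite involutions. Hence $\dim R_L^Q=i_Q\dim V_L^{Q^+}$.

Let $P=P_x$ be low and let $Q\supsetneq P$. Then $|Q|\ge2|P|$, $i_Q\le i_P$ and $|P^+|\le60$. Therefore
$$
\gamma_{R_L}(P,Q)>\frac{2L}{|P|}-2i_P=\frac{2L-4|P^+|}{|P|}\ge\frac{2n}{|P|}.
$$
Five copies of $R_L$ give (1), by Lemma C.1. Now apply Lemma B.1(ii) to $\Sigma_H$ for each of these orbit types.

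(ii) Let $H=G_x$ and $P=P_x$. By Lemma C.1, $d_M(H)\le n-1$. We have $A_2^P=\mathbb R\xi_3^2$, so the vectors of $Y_n^H$ with zero degree-two part form a subspace of codimension $n$. If $P\subseteq K$, then $A_1^P=\mathbb R\xi_3$, and the same holds in degree one. By Lemma B.1(ii), a generic $g$ avoids these subspaces.

The stabilizer of $\xi_3^2$ is $D_{\infty h}$, and that of $\xi_3$ is $K$. So $O(3)_{g(x)}\subseteq K=PK$ when $P\subseteq K$. Otherwise $O(3)_{g(x)}\subseteq D_{\infty h}=PK$. ∎

### D.3 Proof of Theorem 5.1

Enlarge $M$ to a closed spherical shell not containing $0$, and replace $M'$ by $GM'$. Fix $\psi\in\mathcal N$, with $\mathcal N$ as in Lemma D.1.

**Step 1: extension to $D_{\infty h}$.** Since $L=n+120\ge n$, there are $K$-equivariant linear embeddings $\iota_\pm:E\to V_{L^\pm}^{\oplus5}\subset Y_n$. Their images are independent, so there is a $K$-equivariant linear map $\lambda:Y_n\to E$ with $\lambda\iota_+=\lambda\iota_-=\mathrm{id}$. Put
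$$\Psi(x)=\iota_+\frac{\psi(x)+\psi(-x)}2+\iota_-\frac{\psi(x)-\psi(-x)}2 .$$
Because $D_{\infty h}=K\times\{\pm I\}$, the map $\Psi$ is $(D_{\infty h}\times S_n)$-equivariant. Also $\lambda\Psi=\psi$.

**Step 2: extension to $O(3)$ near $Z\cap M$.** Take any map satisfying Lemma D.2, and regard its degree-two components as traceless symmetric matrices $B_1(x),\dots,B_n(x)$. On $Z_0\cap M$ they are multiples of $\operatorname{diag}(-1,-1,2)$, and not all are zero. There $\sum_iB_i(x)^2$ has a simple largest eigenvalue, with eigenline $\mathbb Re_3$.

Let $\Omega$ be the open invariant set on which the largest eigenvalue of this matrix is simple. It contains $Z\cap M$. On $\Omega$, the eigenline $\alpha(x)$ is smooth and equivariant. Define
$$\hat\Psi(x)=u\Psi(u^{-1}x),\qquad\text{where }u\in O(3)\text{ and }u(\mathbb Re_3)=\alpha(x).$$
By Step 1, this does not depend on the choice of $u$. It is $G$-equivariant. It is smooth, since $u$ can locally be chosen smoothly. It equals $\Psi$ on $Z_0\cap M$.

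**Step 3: gluing and approximation.** Choose a smooth invariant function $\chi$, supported in $\Omega\setminus M'$, with $\chi=1$ on $Z\cap M$. Put $g_0=\chi\hat\Psi+(1-\chi)f$. Then $g_0=f$ near $M'$, and $\lambda g_0=\psi$ on $Z_0\cap M$.

Consider the maps $g$ that meet the required approximation bound on $M'$ and satisfy
$$\psi+\lambda(g-g_0)\in\mathcal N .$$
They form an open set containing $g_0$. Its intersection with the open dense set of Lemma D.2 is open and nonempty. It therefore contains some $g\in\mathcal F$.

This $g$ is isovariant on $M\setminus Z$. Let $x\in Z_0\cap M$ and $Q=O(3)_{g(x)}$. At $x$, the map $\psi+\lambda(g-g_0)$ takes the value $\lambda g(x)$. Lemma D.1 gives
$$Q\cap K\subseteq K_{\lambda g(x)}=K\cap P_x .$$
Lemma D.2 gives $P_x\subseteq Q\subseteq P_xK$. Hence $Q=P_x(Q\cap K)=P_x$. By equivariance, $g$ is isovariant on all of $Z\cap M$. ∎

### D.4 Proofs of Theorem 5.2 and Corollary 5.3

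**Existence.** Apply Theorem 5.1 to the unit sphere and the family of equivariant polynomials. Split the resulting map as $g=g_++g_-$, according to the action of $-I$ on $Y_n$. Equivariance makes $g_+$ an even polynomial and $g_-$ an odd one.

Multiply their homogeneous terms by suitable powers of $\|x\|^2$. This makes each of $g_\pm$ homogeneous without changing it on the sphere. Rescaling $g_+(x)$ and $g_-(x)$ by positive numbers does not change their common stabilizer. So the new map is isovariant on $X\setminus\{0\}$. At $0$, isovariance follows from equivariance.

**Lower bound.** Let $g$ be continuous, equivariant and isovariant on the unit sphere. Replacing it by $g(x/\|x\|)$, we may assume that it is isovariant on $X\setminus\{0\}$. Let $x_0$ be a regular $n$-gon. Let $\Gamma\subset G_{x_0}$ be the cyclic group of order $n$ that pairs each rotation in $C_n$ with the corresponding relabeling.

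For $x$ in a small open ball about $x_0$, a rotation in $C_n$ preserves the multiset $x$ exactly when its lift to $\Gamma$ fixes $x$. Thus $g$ preserves $\Gamma$-isotropy on this ball, which is $\Gamma$-homeomorphic to $X$. Since $\dim X^\Gamma=2$, (F4) gives
$$3n-5\le\dim Y-\dim Y^{C_n}.$$
By Example 2.2, $Y$ contains a degree of at least $n$, so $\dim Y^{C_n}\ge3$. Hence $\dim Y\ge3n-2$. ∎

**Injectivity.** There are $2\dim X+1=6n-5$ invariant polynomials that separate the $G$-orbits in $X$ (Dym & Gortler, 2022). Append them to the polynomial $g$ of Theorem 5.2. If $x$ and $x'$ have the same image, then $x'=ux$ as multisets for some $u\in O(3)$, and $ug(x)=g(x)$. Isovariance gives $u\in P_x$. So $x$ and $x'$ are the same multiset. ∎
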